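# The Price of Evicting the Oldest Element in Online k-Submodular Maximization and Ad Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

The streaming algorithm of Ene and Nguyen for monotone $k$-submodular maximization keeps each part of its solution in a queue and makes room by discarding the oldest element. We ask what this first-in-first-out (FIFO) rule costs, and we determine the optimal competitive ratio of deterministic FIFO algorithms with large budgets for three problems. For monotone $k$-submodular objectives with $k\ge2$, it is an explicit constant $\approx0.317814$. This improves the previous FIFO guarantee of $0.2953$, and it is strictly below the ratio $\approx 0.317844$ attainable with unrestricted eviction. For monotone submodular objectives, the optimal ratio equals the latter constant, already under one cardinality constraint. For online ad allocation, FIFO lowers the optimal ratio from $1-1/e$ to $\approx0.553567$, and we also find its exact value for every common budget. Finally, randomization raises the ratio for ad allocation above $0.58$, although it does not help when eviction is unrestricted and budgets are large.

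## 1. Introduction

In online $k$-submodular maximization with size constraints, elements arrive one by one and each may be given one of $k$ labels. At most $B_i$ elements may carry label $i$ at any time, and the labeling is scored by a monotone function with diminishing returns. The model covers influence maximization with several topics and the placement of several kinds of sensors (Ohsaka & Yoshida, 2015). Its additive case is ad allocation with free disposal (Feldman et al., 2009), where the elements are impressions and the labels are advertisers.

An algorithm for this problem decides what to admit and what to evict. Ene & Nguyen (2022) showed that the second decision can be trivial. Their algorithm always evicts the oldest element of a full part, and its ratio tends to $0.2953$ as the budgets grow. Spaeh et al. (2023) raised the ratio to
$$\rho_*=\max_{\lambda>0}\frac{1-e^{-\lambda}}{1+\lambda}\approx0.317844 .$$
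They changed both decisions: they use new thresholds, and they evict the element of smallest gain. This leaves open whether the queue was the obstacle.

We therefore ask how well an algorithm can do if it controls only admission and eviction is FIFO. The restriction arises whenever a solution lives in a ring buffer or a rotating log, where a valuable entry cannot be protected from being overwritten. Table 1 summarizes the answers.

**Table 1.** Competitive ratios as the smallest budget tends to infinity. An equality means that there is a matching hardness result. The previous FIFO guarantees are from (Ene & Nguyen, 2022).

| Objective | Unrestricted eviction | FIFO, previous | FIFO, **this paper** |
|---|---|---|---|
| $k$-submodular, $k\ge2$ | $\ge0.317844$ (Spaeh et al., 2023) | $\ge0.2953$ | deterministic: $=\rho_F\approx0.317814$ (Theorem 3.1) |
| submodular, cardinality or partition constraint | $\ge0.317844$ (Chan et al., 2017) | $\ge0.317844$ | deterministic: $=\rho_*$ (Theorem 4.1) |
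| ad allocation | $=1-1/e$ (Feldman et al., 2009; Mehta et al., 2007) | $\ge0.2953$ | deterministic: $=\rho_A\approx0.553567$ (Theorem 5.1); randomized: $>0.58$ (Theorem 5.2) |

For $k$-submodular objectives, almost all of the gap between $0.2953$ and $\rho_*$ is due to the thresholds. A better threshold rule, still with constant update time, closes all but about $3\cdot10^{-5}$ of it. No deterministic FIFO algorithm can close the rest. For ad allocation the loss is much larger. With large budgets it already occurs in full for a single advertiser, for whom unrestricted eviction achieves ratio $1$.

Our hardness results allow unlimited time and memory. They concern deterministic algorithms, and we do not determine the optimal randomized ratios.

**Other related work:** For a cardinality constraint with unrestricted eviction, Buchbinder et al. (2015) bound the deterministic ratio by $1/2$. Chan et al. (2017) prove the bound $\rho_*$ for a restricted class of deterministic algorithms, which admit an element only if this strictly increases their value. FIFO algorithms need not belong to that class. Hajiaghayi et al. (2026) show that $\rho_*$ is optimal for single-pass algorithms with near-linear memory under partition matroids with many parts of capacity one. Our hard instances need only one or two parts. In FIFO packet buffers (Kesselman et al., 2004), the order constrains transmission while any packet may be dropped. In sliding windows (Epasto et al., 2017), elements age with every arrival, whereas here they age only with admissions.

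## 2. Preliminaries

### 2.1. Notation and Definitions

A solution is a tuple $\mathbf X=(X_1,\dots,X_k)$ of disjoint subsets of the ground set $V$. We write $\mathbf X\preceq\mathbf Y$ if $X_i\subseteq Y_i$ for all $i$. The increase in $f$ from adding an unlabeled element $e$ to $X_i$ is denoted by $\Delta_{e,i}f(\mathbf X)$. By (Ward & Živný, 2016), $f$ is **monotone $k$-submodular** exactly when
$$\Delta_{e,i}f(\mathbf X)\ge\Delta_{e,i}f(\mathbf Y)\ge0$$
for all $i$, all $\mathbf X\preceq\mathbf Y$, and all $e$ unlabeled in $\mathbf Y$. We assume $f(\emptyset,\dots,\emptyset)=0$ and write $x^+=\max\{x,0\}$.

We use two special cases. An **additive** function has the form $f(\mathbf X)=\sum_i\sum_{e\in X_i}w_{e,i}$ with $w_{e,i}\ge0$. In a **coverage** function, each element-label pair covers a set of weighted features, and $f$ is the total weight covered.

### 2.2. Problem Definition

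Elements arrive in adversarial order. The algorithm does not know the length of the stream, and it may evaluate $f$ only on elements that have arrived.

A **FIFO algorithm** maintains queues $S_1,\dots,S_k$. It either rejects an arriving element for good or appends it to one queue. If $S_i$ then has more than $B_i$ elements, its oldest element is removed for good.

Let $\mathbf S^*$ maximize $f$ subject only to $|S_i^*|\le B_i$ for all $i$. The algorithm is **$\rho$-competitive** if $f(\mathbf S)\ge\rho f(\mathbf S^*)$ on every input. For a randomized algorithm, the input is fixed in advance and $f(\mathbf S)$ is replaced by its expectation. Throughout, $b$ denotes the reciprocal of a competitive ratio, and $a=b-1$.

### 2.3. The Constants

Let $b(\lambda)=(1+\lambda)/(1-e^{-\lambda})$. This function attains its minimum $1/\rho_*=\lambda_*+2$ at the positive root $\lambda_*\approx1.146193$ of $e^\lambda=\lambda+2$, and it is increasing after that point. For $\lambda\ge\lambda_*$ and $b=b(\lambda)$, we have
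$$be^{-\lambda}=a-\lambda\le1. \tag{1}$$
Let $\ell$ be the smallest positive solution of
$$a\ell\,(b-2)e^{a(1-\ell)}=b, \tag{2}$$
and define
$$\Psi(\lambda)=2-b\int_0^1e^{-\lambda t}\left(1+\Big(1-\frac{1-t}{\ell}\Big)^{+}\right)dt .$$

**Lemma 2.1.** *The solution $\ell$ exists and satisfies $\ell<1/a$. The function $\Psi$ is continuous and strictly increasing on $[\lambda_*,\infty)$, and it has a zero $\lambda_F\in(1.16,1.17)$. The constant $\rho_F:=1/b(\lambda_F)$ satisfies $0.317803<\rho_F<0.317831<\rho_*$.*

Numerically, $\lambda_F\approx1.1667$ and $\rho_F\approx0.317814$. We also define $\rho_A\approx0.553567$ as the reciprocal of the root $b>1$ of $(b-1)e^{b-1}=b$.

## 3. Monotone k-Submodular Maximization

### 3.1. Algorithm

Algorithm 1 keeps a threshold $\phi_i$ for each label. An admitted element $e$ has a gain $w_e$ and a *surplus* $\gamma_e$, the amount by which its gain exceeded the threshold. Let $X_i$ be the set of all elements ever admitted to $S_i$. The *age* of $e\in X_i$ is the number of elements admitted to $S_i$ after it.

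The threshold is a weighted sum of surpluses. The weights are given by a *profile*, which is a sequence $0\le h_0\le h_1\le\cdots$ indexed by age.

**Algorithm 1.** FIFO algorithm with age-dependent thresholds.

> **Parameters:** a profile $h^i$ for each label $i$
>
> Set $S_i\leftarrow\emptyset$, $X_i\leftarrow\emptyset$, $\phi_i\leftarrow0$ for all $i$. (The sets $X_i$ are not stored.)
>
> For each arriving element $e$:
> 1. Choose $i\in\arg\max_j\{\Delta_{e,j}f(\mathbf S)-\phi_j\}$.
> 2. If $\Delta_{e,i}f(\mathbf S)<\phi_i$, reject $e$ and go to the next element.
> 3. Set $w_e\leftarrow\Delta_{e,i}f(\mathbf S)$ and $\gamma_e\leftarrow w_e-\phi_i$.
> 4. Append $e$ to $S_i$ and $X_i$. If $|S_i|>B_i$, remove the oldest element of $S_i$.
> 5. Set $\phi_i\leftarrow\sum_{e'\in X_i}h^i_{\mathrm{age}(e')}\gamma_{e'}$.

A geometric profile gives exactly the algorithm of Ene & Nguyen (2022). What is new here is the shape of the profile. An element with a large surplus justifies a high threshold while it is in the queue, but it disappears abruptly at age $B_i$. Lowering the threshold at that point would not help, because the optimum can still use the elements already rejected. Our profile therefore grows as fast as it can, pauses shortly before the eviction, and then grows again.

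We describe the profile for one label with budget $B$ and drop the index $i$. For any sequence $h$, let
$$P_s=1+\sum_{u=0}^{s-1}h_u\quad(s\ge0),\qquad P_s=0\quad(s<0).$$
Given $\lambda>0$ and an integer $0\le m<B$, set $z=1+\lambda/B$ and $b=(1+\lambda)/(1-z^{-B})$. Note that $b\ge b(\lambda)>3$. Define
$$Bh_s=\begin{cases}(b-2)(1+a/B)^{\min\{s,m\}}&\text{if }s<B,\\ aP_s-bP_{s-B}-1&\text{if }s\ge B.\end{cases} \tag{3}$$

**Theorem 3.1.** *Let $k\ge2$ and $\epsilon>0$.*

*(a) If all budgets exceed a constant depending only on $\epsilon$, then Algorithm 1 with suitable profiles of the form (3) is $(\rho_F-\epsilon)$-competitive. It uses $O(\sum_iB_i)$ space and $O(k|V|)$ function evaluations and arithmetic operations.*

*(b) If all budgets equal a sufficiently large $B$, then no deterministic FIFO algorithm is $(\rho_F+\epsilon)$-competitive, even for coverage functions.*

We outline the analysis below. The lemmas are proved in Sections A and B.

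### 3.2. Space and Time Analysis

For the profile (3), Lemma 3.2 and identity (9) in Section A.4 give
$$B\phi_i=b\sum_{e\in S_i}w_e-\sum_{e\in X_i}(w_e+\gamma_e)-ah_m\sum_{e\in S_i}(\mathrm{age}(e)-m)^+\gamma_e .$$
Store $S_i$ in a circular array together with its gains and surpluses. The first two sums are running totals. On an admission, the third sum grows by the total surplus of the stored elements of age at least $m$, and it loses the term of the evicted element. That total surplus itself changes by at most two terms. Hence Step 5 takes $O(1)$ operations and $O(B_i)$ space, and Step 1 dominates the running time.

### 3.3. Analysis of the Approximation Guarantee

Following Ene & Nguyen (2022), we bound both the value of the algorithm and the optimum by linear combinations of the surpluses. The next two lemmas extend their bounds to arbitrary profiles.

**Lemma 3.2.** *We have $f(\mathbf S)\ge\sum_i\sum_{e\in S_i}w_e$. For each label,*
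$$\sum_{e\in X_i}w_e=\sum_{e\in X_i}P_{\mathrm{age}(e)}\gamma_e,\qquad\sum_{e\in S_i}w_e=\sum_{e\in X_i}\big(P_{\mathrm{age}(e)}-P_{\mathrm{age}(e)-B}\big)\gamma_e .$$

**Lemma 3.3.** *Let $\mu=1$, or let $\mu=0$ if $f$ is additive. Then*
$$f(\mathbf S^*)\le\sum_i\sum_{e\in X_i}\big(1+\mu P^i_{\mathrm{age}(e)}+B_ih^i_{\mathrm{age}(e)}\big)\gamma_e .$$

Surpluses are non-negative, so Algorithm 1 is $(1/b)$-competitive whenever every profile satisfies
$$1+\mu P_s+Bh_s\le b\,(P_s-P_{s-B})\qquad\text{for all }s\ge0. \tag{4}$$
If the labels use different values of $b$, the largest one applies.

The sequence (3) is built to satisfy (4). The difficulty is to show that it is non-decreasing forever. We reduce this to two inequalities.

**Lemma 3.4.** *The sequence (3) satisfies (4) with $\mu=1$. It is a profile provided that*
$$a(B-m)h_m\ge b\qquad\text{and}\qquad\frac1B\sum_{s=0}^{B-1}z^{-s-1}\big(b+ah_m(s-m)^+\big)\le2. \tag{5}$$

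**Lemma 3.5.** *Fix $\lambda>\lambda_F$. For every sufficiently large $B$, some $m$ satisfies (5).*

As $B\to\infty$, the value of $b$ in (3) tends to $b(\lambda)$. Taking $\lambda$ close to $\lambda_F$ proves Theorem 3.1(a).

### 3.4. A Matching Hardness Result

The adversary first presents one valuable element, which the algorithm must admit, say to $S_1$. It then presents a **ramp with step $\eta$**, as in one-way trading (El-Yaniv et al., 2001). Ramp elements have value only under label $1$. Elements of weight $\eta$ arrive until $B$ of them have been refused, meaning not admitted to $S_1$. The same is then done with the weights $2\eta,3\eta,\dots$.

A competitive algorithm admits infinitely many ramp elements, since otherwise its value stays bounded while the weights diverge. Call their weights $x_0\le x_1\le\cdots$. When the element of weight $x_s$ arrives, either $x_s=\eta$ or $B$ elements of weight $x_s-\eta$ have already been refused.

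The adversary also presents *summary* elements, each of which covers many admitted elements at once. Chan et al. (2017) use such elements against algorithms that must reject them. A FIFO algorithm may admit them. However, we present each summary soon after the elements it covers, so it leaves the queue almost when they do. This forces a continuous version of (4) on every deterministic FIFO algorithm.

**Lemma 3.6.** *Fix $k$, and let $\nu=0$ if $k=1$ and $\nu=1$ if $k\ge2$. Suppose that for infinitely many $B$, some deterministic FIFO algorithm is $(1/b)$-competitive for coverage functions with all budgets equal to $B$. Then there is a non-decreasing function $h:[0,\infty)\to[0,\infty)$ such that*
$$\nu+P(t)+h(t)\le b\,\big(P(t)-P(t-1)\big)\qquad\text{for all }t\ge0, \tag{6}$$
*where $P(t)=1+\int_0^th$ for $t\ge0$ and $P(t)=0$ for $t<0$.*

**Lemma 3.7.** *If such a function exists with $\nu=1$, then $1/b\le\rho_F$.*

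Together these lemmas prove Theorem 3.1(b).

## 4. Monotone Submodular Maximization with a Partition Matroid Constraint

Under a partition matroid, each element can enter only the queue of its own part. Theorem 4.1 of Ene & Nguyen (2022) gives a deterministic FIFO algorithm whose ratio tends to $\rho_*$ as the smallest budget grows. We show that this is optimal, even with a single part.

**Theorem 4.1.** *For every $\epsilon>0$ and all sufficiently large $B$, no deterministic FIFO algorithm is $(\rho_*+\epsilon)$-competitive for coverage functions under the constraint $|S|\le B$.*

*Proof.* By Lemma 3.6, it suffices to show that (6) with $\nu=0$ implies $1/b\le\rho_*$. We use a standard argument for delay inequalities (see Győri & Ladas, 1991). Almost everywhere,
$$(\ln P)'(t)\le b-1-b\,\frac{P(t-1)}{P(t)} .$$
Let $\theta=\liminf_{t\to\infty}P(t-1)/P(t)\in[0,1]$. Integrating over $[t-1,t]$ and letting $t\to\infty$ gives $\theta\ge\exp(1-b+b\theta)>0$. With $\theta=e^{-\lambda}$, this reads $b(1-e^{-\lambda})\ge1+\lambda$. Hence $1/b\le\rho_*$. ∎

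## 5. Online Ad Allocation

We now take $f$ to be additive, so advertiser $i$ pays for the last $B_i$ impressions it received. Define
$$G_B(b)=\max_{m\in\{0,\dots,B-1\}}\,(b-1)\Big(1-\frac mB\Big)\Big(1+\frac bB\Big)^m .$$
This function is continuous and strictly increasing for $b\ge1$, with $G_B(1)=0$ and $G_B(2)\ge1$. Let $\rho_B$ be the reciprocal of the root of $G_B(b)=1$. For example, $\rho_1=\rho_2=1/2$, $\rho_3\approx0.5221$ and $\rho_{10}\approx0.5416$.

**Theorem 5.1.** *(a) For additive objectives, Algorithm 1 with suitable profiles is $(\min_i\rho_{B_i})$-competitive, with the time and space bounds of Theorem 3.1.*

*(b) With $k\ge2$ advertisers of budget $B$, no deterministic FIFO algorithm has a ratio above $\rho_B$.*

*(c) As $B\to\infty$, both $\rho_B$ and the optimal deterministic FIFO ratio for a single advertiser tend to $\rho_A$.*

The adversary in (b) may stop at the moment when the valuable first element is evicted. A randomized algorithm can hide that moment by letting its queues advance at a random speed.

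**Theorem 5.2.** *For additive objectives, there is a randomized FIFO algorithm with ratio $(1-O(1/B))/1.724$, where $B=\min_iB_i$. This exceeds $0.58$ for large $B$.*

Both theorems are proved in Section C.

## A. Analysis of Algorithm 1

### A.1. Proof of Lemma 2.1

With $u=a\ell$, equation (2) becomes
$$ue^{-u}=\frac{b}{b-2}\,e^{1-b}.$$
Since $b-2\ge\lambda_*>1$, we have $b\le e^{b-2}$, so the right side is less than $1/e$. It also decreases with $b$. There is thus a unique root $u\in(0,1)$, and $\ell=u/a$ is continuous and decreasing in $\lambda$, with $\ell<1/a<1/2$.

Next,
$$\Psi(\lambda)=1-\frac1\lambda-\int_{1/2}^1be^{-\lambda t}\Big(1-\frac{1-t}{\ell}\Big)^+dt .$$
For $t\ge1/2$, the derivative of $\ln(be^{-\lambda t})$ in $\lambda$ is $\frac1{1+\lambda}-\frac1{e^\lambda-1}-t<0$. The other factor of the integrand is non-increasing in $\lambda$. So $\Psi$ is strictly increasing.

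Evaluating the integral and using (1),
$$\Psi(\lambda)=1-\frac1\lambda-(a-\lambda)\frac{e^{\lambda\ell}-1-\lambda\ell}{\lambda^2\ell}.$$
The remaining claims follow from these values.

| $\lambda$ | $b$ | $1/b$ | $\ell$ | $\Psi(\lambda)$ |
|---|---|---|---|---|
| 1.16 | 3.146331 | 0.3178305 | 0.26280 | −0.0059 |
| 1.17 | 3.146601 | 0.3178033 | 0.26251 | +0.0029 |

∎

### A.2. Proof of Lemma 3.2

Add the elements of the final solution in order of arrival. Those that precede $e$ were all in the queues when $e$ arrived. By diminishing returns, $e$ contributes at least $w_e$. This proves the first claim.

Let $e_1,\dots,e_N$ be the elements of $X_i$ in order of arrival. Steps 3 and 5 give
$$w_{e_j}=\gamma_{e_j}+\sum_{t<j}h_{j-1-t}\,\gamma_{e_t}. \tag{7}$$
Hence $\sum_{j\le M}w_{e_j}=\sum_{t=1}^NP_{M-t}\gamma_{e_t}$ for every integer $M\le N$. Apply this with $M=N$ and $M=N-B$, and use $\mathrm{age}(e_t)=N-t$. ∎

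### A.3. Proof of Lemma 3.3

Put $\gamma_e=0$ for rejected elements. Let $\mathbf S^e$ be the solution just before $e$ arrives, and let $\phi_j$ denote the final thresholds. Profiles are non-negative and non-decreasing, so thresholds never fall. Steps 1 and 2 therefore give
$$\Delta_{e,j}f(\mathbf S^e)\le\gamma_e+\phi_j\qquad\text{for all }e,j.$$
Summing over the optimum,
$$\sum_j\sum_{e\in S_j^*}\Delta_{e,j}f(\mathbf S^e)\le\sum_e\gamma_e+\sum_jB_j\phi_j. \tag{8}$$
If $f$ is additive, the left side is $f(\mathbf S^*)$, and Step 5 yields the claim with $\mu=0$.

In general, transform $\mathbf S^*$ into $\mathbf X=(X_1,\dots,X_k)$ one element at a time, in order of arrival. For each $e$, first remove its label in $\mathbf S^*$, if any, and then give it its label in $\mathbf X$, if any. The tuple between these two operations contains $\mathbf S^e$. So removing label $j$ loses at most $\Delta_{e,j}f(\mathbf S^e)$, and adding a label loses nothing. Thus $f(\mathbf S^*)-f(\mathbf X)$ is at most the left side of (8).

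Finally, $f(\mathbf X)\le\sum_i\sum_{e\in X_i}w_e$, because the part of $\mathbf X$ that precedes $e$ contains $\mathbf S^e$. Lemma 3.2 and Step 5 now give the claim with $\mu=1$. ∎

### A.4. Proof of Lemma 3.4

Let $Q_s=P_s+1$. Then $Q_0=2$, $Q_s=1$ for $s<0$, and $Q_{s+1}-Q_s=h_s$ for $s\ge0$. The slack in (4) with $\mu=1$ is
$$\sigma_s=aQ_s-bQ_{s-B}-Bh_s .$$
We have $\sigma_0=0$, and $\sigma_{s+1}-\sigma_s=ah_s-B(h_{s+1}-h_s)$ for $0\le s<B-1$. By (3),
$$\sigma_s=ah_m(s-m)^+\quad(s<B),\qquad\sigma_s=0\quad(s\ge B). \tag{9}$$
This proves (4).

Now assume (5), and let $\delta_s=h_{s+1}-h_s$. Clearly $h_0>0$ and $\delta_s\ge0$ for $s<B-1$. Since $Bh_{B-1}=Bh_m=aQ_m-b$,
$$B\delta_{B-1}=(aQ_B-2b)-(aQ_m-b)=a(B-m)h_m-b\ge0 .$$

To handle $s\ge B$, define
$$I_s=Q_s-\frac bB\sum_{j=1}^Bz^{j-B-1}Q_{s-j}\qquad(s\ge0).$$
Our choice of $b$ gives $z+\frac bBz^{-B}=1+\frac aB$. The sums in $I_{s+1}-zI_s$ telescope, and we obtain
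$$I_{s+1}-zI_s=Q_{s+1}-\Big(1+\frac aB\Big)Q_s+\frac bBQ_{s-B}=-\frac{\sigma_s}B .$$
Therefore
$$z^{-B}I_B=2-\frac1B\sum_{s=0}^{B-1}z^{-s-1}(b+\sigma_s),$$
which is non-negative by (5). It follows that $I_s=z^{s-B}I_B\ge0$ for all $s\ge B$.

Taking second differences in the definition of $I_s$ gives, for $s\ge B$,
$$\delta_s=(z-1)^2I_s+\frac bB\sum_{j=1}^Bz^{j-B-1}\delta_{s-j}.$$
All the coefficients are positive, so $\delta_s\ge0$ by induction. ∎

### A.5. Proof of Lemma 3.5

In this proof, $a$, $b$ and $\ell$ denote the values associated with $\lambda$ in Section 2.3. For $y\in(0,1)$, take $m=\lfloor(1-y)B\rfloor$. As $B\to\infty$, we have $Bh_m\to H_y:=(b-2)e^{a(1-y)}$, and the sum in (5) converges to an integral. So (5) holds for all large $B$ if
$$ayH_y>b\qquad\text{and}\qquad\int_0^1e^{-\lambda t}\big(b+aH_y(t-1+y)^+\big)\,dt<2 .$$
At $y=\ell$ we have $ayH_y=b$ by (2), and the integral equals $2-\Psi(\lambda)<2$. The function $y\mapsto ayH_y$ is strictly increasing on $[0,1/a]$, and $\ell<1/a$. Both strict inequalities therefore hold for $y$ slightly larger than $\ell$. ∎

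## B. Analysis of the Hard Instances

### B.1. Proof of Lemma 3.6

Fix $B$ and a $(1/b)$-competitive algorithm. Let $d=\lceil\sqrt B\rceil$ and $\eta=B^{-2}$.

**The stream.** Under label $i$, the first element $e_0$ covers a feature $\alpha_i$ of weight $1$. These $k$ features are distinct. The algorithm must admit $e_0$, and by symmetry we may assume that it uses label $1$. All later elements cover nothing under the other labels.

The second element is a summary that covers $\alpha_1$. Then comes a ramp with step $\eta$, in which each element covers one new feature of the stated weight. Each time $d$ further ramp elements have been admitted to $S_1$, we immediately present a summary that covers their $d$ features.

Put $P_s=1+\sum_{u<s}x_u$. Fix $s$ with $2+s/d\le B$. Cut the stream just before the arrival of the $(s+1)$-st admitted ramp element, whose weight is $x_s$. Append one last summary, covering the admitted ramp elements not yet summarized. This is a finite instance, and up to the cut the deterministic algorithm behaves on it as it did on the infinite stream.

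**The optimum.** There are at most $2+s/d$ summaries, and together they cover weight $P_s$. Give them label $1$, and fill the remaining places with refused elements of weight $x_s-\eta$. If $k\ge2$, also give $e_0$ label $2$. Thus
$$f(\mathbf S^*)\ge\nu+P_s+(B-2-s/d)(x_s-\eta).$$

**The algorithm.** Its solution covers only $\alpha_1$ and features of admitted ramp elements, so $f(\mathbf S)\le P_s$.

Suppose that $s\ge B$. Then neither $e_0$ nor its summary is in the queue. Number the admitted ramp elements from $0$, and consider number $u<s-B-d$. Both it and its summary arrived before number $u+d$. At least $B$ admissions followed, so its feature is no longer covered. Hence $f(\mathbf S)\le P_s-P_{(s-B-d)^+}$.

Combining the bounds,
$$\nu+P_s+(B-2-s/d)(x_s-\eta)\le b\Big(P_s-\mathbf 1[s\ge B]\,P_{(s-B-d)^+}\Big). \tag{10}$$

**The limit.** Fix $T$. For large $B$ and $s\le TB$, we have $B-2-s/d\ge B/2$. Then (10) gives $Bx_s\le(2b+1)P_s$, and so $P_s\le e^{(2b+1)T}$. The non-decreasing functions $t\mapsto Bx_{\lfloor tB\rfloor}$ are therefore eventually uniformly bounded on each interval $[0,T]$.

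By Helly's selection theorem and a diagonal argument, a subsequence converges pointwise on $[0,\infty)$ to a non-decreasing function $h$. Take $s=\lfloor tB\rfloor$. By bounded convergence, $P_s\to P(t)$, and for $t\ge1$ also $P_{(s-B-d)^+}\to P(t-1)$. Moreover, $(B-2-s/d)(x_s-\eta)\to h(t)$. Thus (10) converges to (6). ∎

### B.2. Proof of Lemma 3.7

Suppose that $1/b>\rho_F$. Increasing $b$ preserves (6), so we may assume $b=b(\lambda)$ with $\lambda_*\le\lambda<\lambda_F$. Then $\Psi(\lambda)<0$. With $Q=P+1$, inequality (6) says that
$$\sigma(t):=aQ(t)-bQ(t-1)-h(t)\ge0\qquad(t\ge0).$$

Let $R=aQ-b$ and $g(t)=(b-2)e^{at}$. On $[0,1)$ we have $h\le R$, so $R'=ah\le aR$ almost everywhere. Since $R(0)=b-2$,
$$h(t)\le R(t)\le g(t)\quad(0\le t<1),\qquad h(1)\le R(1)-b. \tag{11}$$
The last inequality is $\sigma(1)\ge0$.

**Step 1: $h\le g(1-\ell)$ on $[0,1)$.** Otherwise $\sup_{t<1}h(t)=g(1-y)$ for some $0\le y<\ell$. The minimality of $\ell$ in (2) gives $ay\,g(1-y)<b$. Hence
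$$R(1)\le R(1-y)+ay\,g(1-y)<g(1-y)+b\le h(1)+b,$$
which contradicts (11).

**Step 2: slack is forced before the eviction.** By (2), $a\,g(1-\ell)=b/\ell$. So for $t<1$, Step 1 and (11) give
$$\sigma(t)=R(t)-h(t)\ge R(1)-\frac b\ell(1-t)-h(1)\ge b\Big(1-\frac{1-t}\ell\Big).$$

**Step 3: this slack is too large.** Let $q(t)=e^{-\lambda t}Q(t)>0$ and $c=be^{-\lambda}$. By (1), $c\le1$, and almost everywhere on $(0,\infty)$,
$$q'(t)=c\,\big(q(t)-q(t-1)\big)-e^{-\lambda t}\sigma(t).$$
Integrate from $0$ to $T\ge1$, using $q(0)=2$ and $Q=1$ on $[-1,0)$. By Step 2 and $\sigma\ge0$,
$$q(T)-c\int_{T-1}^Tq=2-b\int_0^1e^{-\lambda t}\,dt-\int_0^Te^{-\lambda t}\sigma(t)\,dt\le\Psi(\lambda).$$
Thus $q(T)\le\Psi(\lambda)+\int_{T-1}^Tq$. Integrating over $T\in[1,N]$ gives
$$\int_1^Nq\le(N-1)\Psi(\lambda)+\int_0^Nq .$$
So $(N-1)|\Psi(\lambda)|\le\int_0^1q$ for every $N$, which is impossible. ∎

## C. Analysis for Ad Allocation

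### C.1. Proof of Theorem 5.1

**(a)** For a label with budget $B$, let $b=1/\rho_B$, and let $m$ attain the maximum in $G_B(b)$. Use the profile
$$h_s=\frac{b-1}B\Big(1+\frac bB\Big)^{\min\{s,m\}},$$
which satisfies $(B-m)h_m=1$.

By induction, $1+Bh_s=bP_s$ for $s\le m$. For $s>m$, the left side of (4) with $\mu=0$ stays equal to $bP_m$. If $m<s<B$, then $P_s\ge P_m$. If $s\ge B$, the monotonicity of $h$ gives
$$P_s-P_{s-B}\ge P_B-1=P_m+(B-m)h_m-1=P_m .$$
So (4) holds.

The threshold is a geometrically weighted sum over the ages below $m$, plus $h_m$ times the total surplus of the older elements. Both parts can be updated in $O(1)$ operations.

**(b)** Consider a $(1/b)$-competitive algorithm. The first element has weight $1$ for every advertiser, and we may assume that it is admitted to $S_1$. A ramp with step $\eta<1/B$ follows.

The optimum can take the first element together with $N$ refused ramp elements. Here $N=B$ if $k\ge2$, since the first element can go to advertiser $2$. If $k=1$ and $B\ge2$, we take $N=B-1$. Let $c=1-N\eta>0$.

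Stopping just before each of the first $B$ admitted ramp elements gives
$$c+Nx_s\le b\Big(1+\sum_{u<s}x_u\Big)\qquad(0\le s<B).$$
The sequence $g_s=\frac{b-c}N(1+b/N)^s$ satisfies these relations with equality, so $x_s\le g_s$ by induction.

Now stop just after the admission of weight $H=x_{B-1}$, which evicts the first element. We obtain
$$c+NH\le b\sum_{s<B}x_s\le b\sum_{s<B}\min\{g_s,H\}.$$
Thus the function
$$\psi(y)=b\sum_{s<B}\min\{g_s,y\}-c-Ny$$
is non-negative somewhere on $[0,g_{B-1}]$. It is piecewise linear with breakpoints $g_0,\dots,g_{B-1}$, and $\psi(0)<0$. Hence $\psi(g_m)\ge0$ for some $m$. Since $\psi(g_m)=b\big((B-m)g_m-1\big)$, letting $\eta\to0$ yields
$$\max_{0\le m<B}\,(b-1)\frac{B-m}N\Big(1+\frac bN\Big)^m\ge1. \tag{12}$$
For $N=B$ this is $G_B(b)\ge1$, that is, $1/b\le\rho_B$.

**(c)** For either choice of $N$ and fixed $b\ge1$, the left side of (12) tends to
$$(b-1)\max_{0\le x\le1}(1-x)e^{bx}=\frac{(b-1)e^{b-1}}b .$$
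This limit is strictly increasing in $b$ and equals $1$ at $b=1/\rho_A$. Hence $\rho_B\to\rho_A$. For one advertiser, (12) bounds the optimal ratio by $\rho_A+o(1)$, and part (a) attains $\rho_B$. ∎

### C.2. Proof of Theorem 5.2

**The algorithm.** Run Algorithm 1 only to decide which advertiser is *offered* each element. The set $X_i$ now consists of the elements offered to $i$, and ages count offers. Gains do not depend on the queues, so the offers are deterministic and Lemma 3.3 applies with $\mu=0$.

At the start, draw $\theta$ uniformly from $[0,1)$. Independently draw $L\in[1,1.28]$, which has an atom of mass $0.715$ at $1$ and density $\frac{25}{28}x$ on $(1,1.28]$. Each advertiser admits its $j$-th offer if and only if
$$\lfloor j/L+\theta\rfloor>\lfloor(j-1)/L+\theta\rfloor .$$

Consider an advertiser with budget $B\ge2$, and put $N=B-1$. Given $L$, each offer is admitted with probability $1/L$, and at most $\lceil s/L\rceil$ of the next $s$ offers are admitted. So an offer of age $s$ is in the queue with probability at least $K(s/N)$, where
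$$K(t)=\mathbb E\Big[\frac{\mathbf 1[L\ge t]}L\Big]=\begin{cases}0.965&0\le t\le1,\\ \frac{25}{28}(1.28-t)^+&t>1.\end{cases}$$

Set
$$b=1.724,\qquad\beta=0.965\,b,\qquad h(t)=(\beta-1)e^{\beta\min\{t,\,0.55\}},$$
and use the profile $h_s=h(s/N)/N$.

**A continuous inequality.** Let $J(t)=\int_0^th(u)K(t-u)\,du$. We claim that
$$1+h(t)\le b\,\big(K(t)+J(t)\big)\qquad\text{for all }t\ge0. \tag{13}$$

For $t\le1$, the right side is $\beta(1+\int_0^th)$. It equals the left side up to $t=0.55$. After that it increases while the left side is constant.

For $t>1$, we must show that $K+J\ge(1+h(1))/b$, and this last quantity is less than $1.542$. The function $J$ is non-decreasing because $h$ is. Moreover, with $\bar K(t)=\int_0^tK$,
$$J(t)=h(0)\bar K(t)+\int_0^{0.55}h'(u)\bar K(t-u)\,du\qquad(t\ge0.55).$$
Since $\bar K$ is concave, so is $J$ on this range. Therefore $K+J$ is concave on $(1,1.28]$ and non-decreasing afterwards, and it suffices to check the two endpoints:
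$$K(1^+)+J(1)=0.25+0.965\int_0^1h\approx1.5458,$$
$$J(1.28)=0.965\int_{0.28}^{1.28}h+\frac{25}{28}\int_0^{0.28}u\,h(u)\,du\approx1.5470 .$$
This proves (13).

**The ratio.** By (7), the expected value of the queue is at least $\sum_{e\in X_i}c_{\mathrm{age}(e)}\gamma_e$, where
$$c_s=K(s/N)+\sum_{u=0}^{s-1}h_u\,K\Big(\frac{s-1-u}N\Big).$$
For $y\in[u/N,(u+1)/N]$, we have $h(y)\le e^{\beta/N}h(u/N)$ and $K(s/N-y)\le K((s-1-u)/N)$. Hence $K(s/N)+J(s/N)\le e^{\beta/N}c_s$. Together with (13), this gives
$$1+Bh_s\le\frac BN\big(1+h(s/N)\big)\le\frac BN\,e^{\beta/N}\,b\,c_s .$$
Multiply by the surpluses, sum over all offers and advertisers, and apply Lemma 3.3. With $B$ now the smallest budget, we obtain $f(\mathbf S^*)\le(1+O(1/B))\,b\;\mathbb E[f(\mathbf S)]$. ∎
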